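# A SHORT CONVERGENCE PROOF FOR KUNO'S METHOD OF MINIMIZING A RANK-TWO SADDLE FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the convergence theorem for Kuno's branch-and-bound procedure, which minimizes a continuous rank-two saddle function on a line segment in a polytope. With the best-bound rule and exactly computed bounds, the procedure is finite for every positive tolerance, and every accumulation point of an infinite run is optimal on the segment. Both assertions follow from a single passage to the limit. No nested sequence of intervals, counting argument or uniform continuity is needed.

## 1. Introduction

In this paper we will reexamine the convergence of an algorithm for

$$\text{minimize}\{f(x)\mid x\in D\},\tag{1.1}$$

where $D\subset\mathbb R^n$ is a nonempty polytope and $f(x)=g(c_1^Tx,c_2^Tx)$ for linearly independent vectors $c_1,c_2$. The function $g$ is continuous, convex in its first argument and quasiconcave in its second. Kuno [6] reduced (1.1) to finitely many problems on line segments and solved each by a bisection procedure called BBP. His main result [6, Theorem 3.3] says that BBP is finite if the tolerance is positive, and that every accumulation point of an infinite run is optimal on the segment.

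The proof in [6] first shows by computation that the lower bound is monotone under inclusion of intervals. It then extracts a nested sequence of intervals, in the manner of the general theory in [4], and compares their lengths with a modulus of continuity of $f$. Since the limit is taken along this one sequence, a further step is needed to reach an arbitrary accumulation point.

The shortest alternative we know is the standard analysis of best-bound bisection; see Ratschek [8] and Balakrishnan, Boyd and Balemi [1], or the exposition [3]. Applied to BBP with a valid lower bound, it has three steps. Counting the bisections shows that the selected intervals become short. A uniform estimate of the gap between the bounds then gives termination. Finally, passing to a convergent subsequence gives optimality. Another closely related approach studies the intervals around a limit point; see Pintér [7] for a general framework. Sergeyev, Famularo and Pugliese [9, Lemma 1] show by a contraction estimate that such intervals shrink in their univariate Lipschitz method.

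We will show that the last of the three steps suffices by itself. A selected interval is centered at the new trial point and has no earlier trial point in its interior. Convergence of trial points therefore forces their intervals to collapse, and one limit gives termination and optimality together. The device of comparing an iterate with an earlier one is classical. It underlies Kelley's convergence proof for the cutting-plane method [5], and also the analysis of the Piyavskii–Shubert algorithm by Bouttier et al. [2]. Our contribution is the short proof obtained by applying it to BBP, in coordinates that make the lower bound immediate. The algorithm and the theorem are Kuno's.

Section 2 recalls the reduction to line segments. Section 3 contains the whole proof of the main theorem, and Section 4 deduces the accuracy of the resulting solution of (1.1). No result of the cited papers is used in the proofs.

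## 2. Reduction of the Problem to Line Segments

Besides continuity, we need two properties of $f$.

(i) Rank-two property:

$$c_1^Tx=c_1^Tx',\quad c_2^Tx=c_2^Tx'\ \Longrightarrow\ f(x)=f(x').\tag{2.1}$$

(ii) Quasiconcavity on the hyperplanes normal to $c_1$:

$$c_1^Tx=c_1^Tx'\ \Longrightarrow\ f((1-\lambda)x+\lambda x')\ge\min\{f(x),f(x')\},\quad\forall\lambda\in[0,1].\tag{2.2}$$

Convexity of $g$ in its first argument makes the bounds easy to compute, but it plays no part in the proofs.

Let $[\zeta_{\min},\zeta_{\max}]$ be the range of $c_1^Tx$ on $D$. For $\zeta$ in this range, let $x^1(\zeta)$ be any minimizer and $x^2(\zeta)$ any maximizer of $c_2^Tx$ on $\{x\in D\mid c_1^Tx=\zeta\}$. For completeness we include [6, Theorem 2.2], with essentially its original argument.

**Theorem 2.1.** *If $f$ is continuous and satisfies (2.1) and (2.2), then $x^k(\zeta)$ is globally optimal to (1.1) for some $k\in\{1,2\}$ and $\zeta\in[\zeta_{\min},\zeta_{\max}]$.*

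*Proof:* Take an optimal solution $x$ and put $\zeta=c_1^Tx$. Since $c_2^Tx^1(\zeta)\le c_2^Tx\le c_2^Tx^2(\zeta)$, some point $x'$ between $x^1(\zeta)$ and $x^2(\zeta)$ satisfies $c_2^Tx'=c_2^Tx$. Also $c_1^Tx'=\zeta$, so

$$f(x)=f(x')\ge\min\{f(x^1(\zeta)),f(x^2(\zeta))\}.\qquad\square$$

If $\zeta_{\min}=\zeta_{\max}$, only two points need to be compared, so assume $\zeta_{\min}<\zeta_{\max}$. The paths $x^1,x^2$ can be chosen piecewise affine. Indeed, the image of $D$ under $x\mapsto(c_1^Tx,c_2^Tx)$ is a polygon or a segment. Choose a preimage in $D$ of each vertex, and interpolate along the lower boundary for $x^1$ and the upper boundary for $x^2$. In [6] the paths are computed by a parametric simplex method.

## 3. Convergence of the Underestimation Method on a Segment

Fix one affine piece and drop the superscript $k$. Thus $Z$ is a compact interval of positive length, and $x(\cdot):Z\to D$ is an affine map with

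$$c_1^Tx(\zeta)=\zeta,\quad\forall\zeta\in Z.\tag{3.1}$$

The problem to be solved is

$$(\mathrm P(Z))\quad\left|\begin{array}{ll}\text{minimize}&f(x)\\ \text{subject to}&x\in x(Z).\end{array}\right.$$

We denote its optimal value by $\mu$.

### 3.1. The lower bound as a minimum over a square

Let $\tilde c_1=c_1-(c_1^Tc_2/\|c_2\|^2)c_2$. Linear independence gives $c_1^T\tilde c_1=\|\tilde c_1\|^2>0$, and $u=\tilde c_1/(c_1^T\tilde c_1)$ satisfies $c_1^Tu=1$. For $s,t\in Z$ define

$$y(s,t)=x(t)+(s-t)u,\qquad\varphi(s,t)=f(y(s,t)).$$

Then $\varphi$ is continuous and $\varphi(s,s)=f(x(s))$. For $I=[p,q]\subset Z$, let

$$v(I)=\min\{\varphi(s,t)\mid s\in I,\ t\in\{p,q\}\},\tag{3.2}$$

and let $L(I)$ be the set of points $y(s,t)$ for which $(s,t)$ attains this minimum. In other words, we minimize $f$ over the two segments

$$x(p)+\lambda(q-p)u,\qquad x(q)-\lambda(q-p)u,\qquad\lambda\in[0,1].$$

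Hence $v(I)$ and $L(I)$ are exactly the bound and the set defined in [6, (3.1)–(3.5) and (3.9)]. The following lemma is a version of the rectangular relaxation remarked on after Lemma 3.2 of [6].

**Lemma 3.1.** *If $f$ is continuous and satisfies (2.2), then $v(I)$ is the minimum of $\varphi$ on $I\times I$.*

*Proof:* Let $s,t\in I$. The map $y(s,\cdot)$ is affine and takes values in the hyperplane $c_1^Tx=s$. By (2.2),

$$\varphi(s,t)\ge\min\{\varphi(s,p),\varphi(s,q)\}\ge v(I).$$

The value $v(I)$ is attained on $I\times I$ by (3.2). $\square$

### 3.2. The procedure and its convergence

We restate Kuno's procedure in this notation. Its input consists of a tolerance $\epsilon\ge0$ and an incumbent $x^*\in D$. As in [6], $v$ and $L$ are computed exactly. Ties may be broken arbitrarily.

**Procedure BBP.**

1° Stop if $v(Z)\ge f(x^*)$. Otherwise start with the list $\mathcal Z=\{Z\}$ and $j=0$.

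2° Remove from $\mathcal Z$ a member $Z_j$ for which $v$ is smallest. If $L(Z_j)$ meets $D$, take a common point as $x^*$ and stop.

3° Let $\zeta_j$ be the midpoint of $Z_j$. Replace $x^*$ by $x(\zeta_j)$ if this lowers $f(x^*)$. Stop if $f(x^*)-v(Z_j)\le\epsilon$.

4° Put the two closed halves of $Z_j$ into $\mathcal Z$, increase $j$ by one and return to 2°. $\square$

**Theorem 3.2** (Kuno [6, Theorem 3.3])**.** *Let $f$ be continuous and satisfy (2.2), and let $x(\cdot):Z\to D$ be affine and satisfy (3.1). If $\epsilon>0$, then BBP stops in finitely many iterations. If $\epsilon=0$ and BBP never stops, then all accumulation points of the sequence $x(\zeta_j)$ are globally optimal to $(\mathrm P(Z))$.*

*Proof:* On entering 2°, the list consists of the intervals into which $\zeta_0,\dots,\zeta_{j-1}$ cut $Z$. One of them contains a minimizer of $f(x(\zeta))=\varphi(\zeta,\zeta)$, so Lemma 3.1 and the selection rule give

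$$v(Z_j)\le\mu.\tag{3.3}$$

Since $Z_j$ has center $\zeta_j$ and no earlier cut in its interior,

$$|\zeta-\zeta_j|\le|\zeta_i-\zeta_j|,\quad\forall\zeta\in Z_j,\ \forall i<j.\tag{3.4}$$

Assume that BBP never stops. The test in 3° then always fails, so

$$v(Z_j)+\epsilon<f(x(\zeta_j)),\quad\forall j.\tag{3.5}$$

Let $x(\hat\zeta)$ be any accumulation point of $x(\zeta_j)$; one exists because $x(Z)$ is compact. Along a subsequence converging to it, $\zeta_j\to\hat\zeta$ by (3.1). Applying (3.4) to consecutive terms of this subsequence, we see that both ends of $Z_j$ tend to $\hat\zeta$ along it. Since $v(Z_j)$ is a value of $\varphi$ on $Z_j\times Z_j$, it tends to $\varphi(\hat\zeta,\hat\zeta)=f(x(\hat\zeta))$. In the limit, (3.5) and (3.3) become

$$\epsilon\le0,\qquad f(x(\hat\zeta))\le\mu.$$

The first inequality excludes an infinite run when $\epsilon>0$, and the second says that $x(\hat\zeta)$ is optimal. $\square$

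Note that the proof never compares the bound on an interval with the bound on a subinterval. The monotonicity lemma [6, Lemma 3.1] is therefore unnecessary, although it follows at once from Lemma 3.1 above.

## 4. Accuracy of the Whole Algorithm

It remains to put the segments together.

**Corollary 4.1.** *Let $f$ be continuous and satisfy (2.1) and (2.2), let $\zeta_{\min}<\zeta_{\max}$, and let $\epsilon>0$. Apply BBP to each of the finitely many affine pieces of $x^1$ and $x^2$, each time with any incumbent in $D$. Then every call stops, and the best returned point $\bar x$ satisfies*

$$\bar x\in D,\qquad f(\bar x)\le\min\{f(x)\mid x\in D\}+\epsilon.$$

*Proof:* Every call stops by Theorem 3.2, and its incumbent stays in $D$. According as it stops in 1°, 2° or 3°, we have

$$f(x^*)\le v(Z),\qquad f(x^*)=v(Z_j),\qquad\text{or}\qquad f(x^*)\le v(Z_j)+\epsilon.$$

Lemma 3.1 gives $v(Z)\le\mu$, and (3.3) holds in finite runs as well as infinite ones. Thus $f(x^*)\le\mu+\epsilon$ in each case. By Theorem 2.1, the value $\mu$ for one of the pieces is the optimal value of (1.1). $\square$
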